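\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mn}{\mc{M}_n}
\newcommand{\cA}{\mc{A}}
\newcommand{\tA}{\widetilde{\mc{A}}}
\newcommand{\act}[1]{{#1}^{\boxplus}}
\newcommand{\mct}[1]{{#1}^{\boxtimes}}
\newcommand{\biact}[1]{{#1}^{\boxplus\boxplus}}
\newcommand{\bimct}[1]{{#1}^{\boxtimes\boxtimes}}
\DeclareMathOperator{\tr}{tr}
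\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ark}{ark}

\begin{document}

\title{On finite free complements of matrix algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two sets of complex $n\times n$ matrices form a finite free complementary pair if each consists of exactly the matrices that are in finite free position with all elements of the other. Arizmendi, Lehner and Rosenmann found such pairs for the diagonal, triangular and scalar algebras. We determine all unital subalgebras that belong to a complementary pair. For this we compute the double complement of every unital subalgebra. It is the same for the additive and the multiplicative convolution, and it is cut out of the reflexive closure by explicit equations on eigenvalues. For $n\ge3$ we show that the dimensions of the members of any complementary pair add up to at most $n^2+1$, and we find all cases of equality. We also show that the additive finite free rank can be exponential in $n$.
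\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The polynomial convolutions $\boxplus$ and $\boxtimes$ of Walsh \cite{Walsh22} and Szeg\H{o} \cite{Szego22} were identified by Marcus, Spielman and Srivastava \cite{MSS22} with the expected characteristic polynomials of sums and products of randomly rotated matrices. They are the basic operations of finite free probability \cite{Marcus21}. Two matrices are in finite free position (FFP) when no averaging is needed, that is, when $\chi_{A+B}=\chi_A\boxplus\chi_B$ or, in the multiplicative case, $\chi_{AB}=\chi_A\boxtimes\chi_B$.

Arizmendi, Lehner and Rosenmann \cite{ALR23} introduced complementary pairs, which are pairs of families in FFP that cannot be enlarged. Their main result gives three such pairs, for both convolutions. The diagonal matrices are paired with the principally balanced matrices, whose principal minors of equal order agree and which had been studied by Huang and Oeding \cite{HO17}. The upper (or lower) triangular matrices are paired with those among them that have constant diagonal, and the scalars are paired with all matrices. More recently, Ueda \cite{Ueda26} used the first pair to show that two maximal abelian $*$-subalgebras of the $n\times n$ matrices can be in FFP only for $n\le3$.

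Each of the three pairs has a unital algebra as a member. Here we find all unital algebras that are members of a complementary pair. They are not assumed to be commutative, semisimple or self-adjoint. We do not classify the pairs in which neither member is an algebra.

Section~\ref{sec:FFP} contains the definitions and shows that the additive and multiplicative complements of a unital algebra coincide.

Section~\ref{sec:factors} treats the convolution as a polynomial in the eigenvalues of one matrix, with prescribed multiplicities, and describes how this polynomial can factor.

Section~\ref{sec:algebras} contains the main results. Theorem~\ref{thm:main} gives the double complement of an arbitrary unital algebra $\cA$, which need not be a linear space, and Theorem~\ref{thm:class} gives the classification. Every reflexive algebra occurs, in particular every semisimple algebra and every algebra containing the diagonal matrices. We also show that some matrix with two distinct eigenvalues is in FFP with all of $\cA$ if and only if the module $\cA/\rad\cA$ is a subquotient of $\CC^n$.

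Section~\ref{sec:dim} concerns arbitrary complementary pairs for $n\ge3$. The dimensions of the two members add up to at most $n^2+1$. Equality holds exactly when one member is the stabilizer of a flag and the other is spanned by its radical and the identity.

Section~\ref{sec:rank} uses the main theorem to construct finite free complements whose additive rank is exponential in $n$. This refutes the quadratic bound suggested in \cite[Remark~3.7]{ALR23}.

\section{Matrices in finite free position}
\label{sec:FFP}

Throughout, $n\ge2$ and $\Mn=\CC^{n\times n}$. The scalar, diagonal and upper triangular matrices are denoted by $\mc{S}_n$, $\mc{D}_n$ and $\mc{R}_n$. A unital algebra is a subalgebra of $\Mn$ containing $I$. We write $\tr=\frac1n\Tr$ and
$$
\chi_A(z)=\det(zI-A)=\sum_{l=0}^n(-1)^le_l(A)z^{n-l}.
$$
The two convolutions are
\begin{align*}
(\chi_A\boxplus\chi_B)(z)&=\frac1{n!}\sum_{l=0}^n\chi_A^{(l)}(z)\,\chi_B^{(n-l)}(0),\\
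(\chi_A\boxtimes\chi_B)(z)&=\sum_{l=0}^n(-1)^l\binom nl^{-1}e_l(A)e_l(B)z^{n-l}.
\end{align*}
It is convenient to write the first one as
\begin{equation}
\label{eq:pairing}
(\chi_A\boxplus\chi_B)(z)=(-1)^n\langle A-zI,B\rangle,
\qquad
\langle A,B\rangle:=\sum_{l=0}^n\frac{e_l(A)e_{n-l}(B)}{\binom nl}.
\end{equation}

\begin{definition}[\cite{ALR23}]
We say that $A,B\in\Mn$ are in \textbf{additive FFP} if $\chi_{A+B}=\chi_A\boxplus\chi_B$, and in \textbf{multiplicative FFP} if $\chi_{AB}=\chi_A\boxtimes\chi_B$. The \textbf{complement} $\act{\mc X}$ (resp.\ $\mct{\mc X}$) of $\mc X\subseteq\Mn$ consists of the matrices in additive (resp.\ multiplicative) FFP with every element of $\mc X$. Two sets that are complements of each other form an additive (resp.\ multiplicative) \textbf{complementary pair}.
\end{definition}

Both relations are symmetric and invariant under simultaneous conjugation. By \eqref{eq:pairing}, additive FFP is unaffected by adding scalars, and a scalar is in additive FFP with every matrix. A set $\mc X$ belongs to an additive complementary pair if and only if $\mc X=\biact{\mc X}$.

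The passage from one convolution to the other by inverting a matrix goes back to \cite[Section~5]{Marcus21}. We use it in the following form.

\begin{lemma}
\label{lem:addmult}
Let $\mc X\subseteq\Mn$ be closed under the maps $X\mapsto aX+bI$ and under inversion of its invertible elements. Then $\act{\mc X}=\mct{\mc X}$ and $\biact{\mc X}=\bimct{\mc X}$. In particular, this holds for every unital algebra.
\end{lemma}

\begin{proof}
By \eqref{eq:pairing}, $B\in\act{\mc X}$ if and only if $\det(X+B)=\langle X,B\rangle$ for all $X\in\mc X$. The invertible elements are dense in $\mc X$, so it suffices to take $X=Y^{-1}$ with $Y\in\mc X$. After multiplication by $\det Y$ the condition reads
$$
\sum_{l=0}^n e_l(YB)=\sum_{l=0}^n\binom nl^{-1}e_l(Y)e_l(B).
$$
As $Y$ can be rescaled, this holds for all $Y$ if and only if it holds term by term. Hence $\act{\mc X}=\mct{\mc X}$.

This set is closed under adding scalars because it is an additive complement, and under rescaling because it is a multiplicative one. The identity $e_l(M^{-1})=e_{n-l}(M)/\det M$ shows that inverting both matrices preserves multiplicative FFP, so the set is also closed under inversion. We may therefore apply the first part to it.
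\end{proof}

The next lemma extends the test by matrix units in \cite[Lemma~4.1]{ALR23}.

\begin{lemma}
\label{lem:rankone}
Let $v,w\in\CC^n$. A matrix $X$ is in additive FFP with $vw^T$ if and only if $w^TX^jv=(w^Tv)\tr(X^j)$ for all $j\ge1$.
\end{lemma}

\begin{proof}
For large $z$ we have
\begin{align*}
\chi_{X+vw^T}(z)&=\chi_X(z)\bigl(1-w^T(zI-X)^{-1}v\bigr),\\
(\chi_X\boxplus\chi_{vw^T})(z)&=\chi_X(z)-\tfrac{w^Tv}{n}\chi_X'(z)=\chi_X(z)\bigl(1-(w^Tv)\tr(zI-X)^{-1}\bigr).
\end{align*}
Now expand the resolvent in powers of $1/z$.
\end{proof}

\section{Irreducible factors of the convolution}
\label{sec:factors}

Fix positive integers $\mu_1,\dots,\mu_k$ with sum $n$, and define polynomials $\varepsilon_l$ in $x=(x_1,\dots,x_k)$ by
$\sum_l\varepsilon_l(x)t^l=\prod_i(1+x_it)^{\mu_i}$.
In this section we study the polynomials
\begin{equation}
\label{eq:f}
f=\sum_{l=0}^na_l\varepsilon_l,\qquad (a_0,\dots,a_n)\in\CC^{n+1}\setminus\{0\}.
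\end{equation}
If $A$ has eigenvalues $x_i$ with multiplicities $\mu_i$, then $\langle A,B\rangle$ has this form. Geometrically, these are the hyperplane sections of a multiple root locus of binary forms; see \cite{LS16} for these loci and their tangent hyperplanes. We call an irreducible factor of $f$ \textbf{trivial} if it involves only one variable.

\subsection{Singular points}

\begin{lemma}
\label{lem:sing}
Suppose that $f$ and its first derivatives vanish on an irreducible variety $W\subseteq\CC^k$. Then some coordinate is constant on $W$. In particular, every nontrivial irreducible factor of $f$ is simple.
\end{lemma}

\begin{proof}
Suppose that no coordinate is constant on $W$. If $x_i=x_j$ on $W$, we restrict $f$ to this hyperplane, which replaces $\mu_i,\mu_j$ by $\mu_i+\mu_j$. So we may assume that no two coordinates agree on $W$.

Let $N\ge2$ be the least order of vanishing of $f$ at a point of $W$. At a general point $\xi\in W$, the order is $N$, the coordinates are distinct, $W$ is smooth, and no $dx_i$ vanishes on $T_\xi W$. The product $\prod_i(1+x_it)^{\mu_i}$, and hence $f$, satisfies the classical Euler--Poisson--Darboux equations
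$$
(x_i-x_j)\,\partial_i\partial_jf=\mu_i\,\partial_jf-\mu_j\,\partial_if\qquad(i\ne j).
$$
Thus $\partial_i\partial_jf$ has order at least $N-1$ at $\xi$, and all mixed derivatives of $f$ of order $N$ vanish there. It follows that $\partial_i^Nf(\xi)\neq0$ for some $i$. The polynomial $\partial_i^{N-1}f$ vanishes on $W$, and its differential at $\xi$ is $\partial_i^Nf(\xi)\,dx_i$. So $dx_i$ vanishes on $T_\xi W$, a contradiction.
\end{proof}

\subsection{The homogeneous case}
We have
$$
\varepsilon_r=\sum_{\nu_1+\dots+\nu_k=r}\ \prod_i\binom{\mu_i}{\nu_i}x_i^{\nu_i}.
$$
The largest monomial dividing $\varepsilon_r$ is $x^{\kappa(r)}$, where $\kappa_i(r)=\max(0,r-n+\mu_i)$. Write $\varepsilon_r=x^{\kappa(r)}E_r$, so that $E_0=E_n=1$. The proof of the next lemma uses a standard argument on polynomials that are nondegenerate for their Newton polytopes (cf.\ \cite{Bernstein75,Khovanskii78}), which we give in full.

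\begin{lemma}
\label{lem:homog}
Let $0<r<n$. If $k\ge2$, then $E_r$ involves every variable and is squarefree. If $k\ge3$, then $E_r$ is irreducible.
\end{lemma}

\begin{proof}
The Newton polytope of $\varepsilon_r$ is $\{\nu:0\le\nu_i\le\mu_i,\ \sum\nu_i=r\}$. It has dimension $k-1$, and for $k\ge2$ no $\nu_i$ is constant on it. So $E_r$ involves every variable. Being homogeneous and divisible by no variable, $E_r$ has no trivial factor, and it is squarefree by Lemma~\ref{lem:sing}.

For $\omega\in\mathbb Z^k$ and a polynomial $H$, let $H_\omega$ be the sum of the terms $c_\nu x^\nu$ of $H$ with $\omega\cdot\nu$ minimal. For $\varepsilon_r$ there is a threshold $\theta$ such that the minimizing $\nu$ are those with $\nu_i=\mu_i$ for $\omega_i<\theta$ and $\nu_i=0$ for $\omega_i>\theta$. Hence $(\varepsilon_r)_\omega$ is a monomial times a polynomial $\varepsilon_{r'}$ in the remaining variables. It has no singular zero in $(\CC^*)^k$. Indeed, $\varepsilon_{r'}$ would otherwise be singular along a line on which no coordinate is constant, contrary to Lemma~\ref{lem:sing}.

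Suppose that $E_r=GH$ with $G$ irreducible and $H$ nonconstant. Neither factor is a monomial. Let $Z$ be the zero set of $G$ in $(\CC^*)^k$, and let $\Gamma\subseteq Z$ be an irreducible curve. At a point $p$ of the smooth projective model of $\Gamma$, put $\omega(p)=(\ord_px_i)_i$, and let $c\in(\CC^*)^k$ be the vector of leading coefficients of the $x_i$ in a local parameter. Then $G_{\omega(p)}(c)=0$, so $H_{\omega(p)}(c)\ne0$ by the previous paragraph. Thus $H$ is nonzero on $\Gamma$, and $\ord_pH\le\omega(p)\cdot\nu$ for each exponent $\nu$ of $H$. The function $x^\nu/H$ therefore has no poles and is constant on $\Gamma$.

For distinct exponents $\nu,\nu'$ of $H$, we conclude that $x^{\nu-\nu'}$ is constant on every irreducible curve in $Z$, and hence on $Z$. So $G$ divides a Laurent binomial $x^{\nu-\nu'}-\zeta$, and its Newton polytope is a segment parallel to $\nu-\nu'$. Since this holds for all $\nu\neq\nu'$, the Newton polytope of $GH$ is a segment, and $k=2$.
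\end{proof}

\subsection{The general case}

\begin{proposition}
\label{pr:factors}
Let $f$ be as in \eqref{eq:f}.
\begin{enumerate}[(a)]
\item The trivial factors $x_i+\lambda$ of $f$ all have the same $\lambda$ or all have the same $i$.
\item Every nontrivial irreducible factor of $f$ is simple and involves all variables.
\item If $k\ge3$ and $f$ has at least two nontrivial irreducible factors, then the value of each of them at $x$ depends only on the polynomial $\prod_i(z-x_i)^{\mu_i}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $x_i=q_i/p_i$ and homogenize $f$ to degree $\mu_i$ in $(p_i,q_i)$. The result is a nonzero linear functional applied to the binary form $\prod_i(p_it_0+q_it_1)^{\mu_i}$, and it defines a hypersurface in $(\PP^1)^k$. Applying one M\"obius transformation to all coordinates only changes the functional. We use such changes of coordinates freely. They preserve the set of variables that a homogenized factor involves.

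(a) The variable $x_i$ divides $f$ if and only if $a_l=0$ for $l\le n-\mu_i$. By translation, if $x_i+\lambda$ divides $f$, then $-\lambda$ is a root of multiplicity greater than $n-\mu_i$ of the nonzero polynomial $f(z,\dots,z)=\sum_la_l\binom nlz^l$. If also $x_j+\lambda'$ divides $f$ and $\lambda'\ne\lambda$, then $\mu_i+\mu_j>n$, so $i=j$. This gives (a).

(b) Simplicity is part of Lemma~\ref{lem:sing}, and the other assertion is clear for $k\le2$. Let $k\ge3$. A nontrivial factor $G$ vanishes at some point of the diagonal $x_1=\dots=x_k$ of $(\PP^1)^k$. Move any such point to the origin, and let $r$ be minimal with $a_r\ne0$. Then $f/x^{\kappa(r)}$ is a polynomial divisible by $G$, with lowest homogeneous part $a_rE_r$. Hence $0<r<n$, and by Lemma~\ref{lem:homog} the lowest part of $G$ is a scalar multiple of $E_r$. So $G$ involves all variables. Moreover, no other factor of $f/x^{\kappa(r)}$ vanishes at the origin, which shows:
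\begin{equation}
\label{eq:diag}
\text{two nontrivial factors have no common zero on the diagonal.}
\end{equation}

(c) Let $G,H$ be distinct nontrivial irreducible factors. By (b) they have positive degree in every variable, so they define ample divisors on $(\PP^1)^k$. Their intersection thus has a component $W$ of codimension two, and $f$ is singular along $W$.

We first locate $W$. By Lemma~\ref{lem:sing} some coordinate, say $x_1$, is constant on $W$. Choose coordinates such that $x_1=0$ on $W$ and $W$ meets $\CC^k$. Suppose that $x_1$ divides $f$. With $r$ minimal such that $a_r\neq0$, we have $r>n-\mu_1$, and the restriction of $f/x_1^{\kappa_1(r)}$ to $x_1=0$ is a nonzero multiple of $\prod_{i\ge2}x_i^{\mu_i}$. It vanishes on $W$, so $W=\{x_1=x_j=0\}$ for some $j$, contrary to \eqref{eq:diag}. Therefore $f|_{x_1=0}$ is nonzero. It has the form \eqref{eq:f} in $k-1$ variables and is singular along $W$, so a second coordinate, say $x_2$, is constant on $W$. The two constants differ by \eqref{eq:diag}. We may thus assume that
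$$
W=\{x_1=0,\ x_2=\infty\}.
$$
The argument just given, applied to each of the two coordinates, shows that the homogenized $f$ vanishes identically on neither $\{x_1=0\}$ nor $\{x_2=\infty\}$.

Put $y=1/x_2$, and let $\eta_l$ be the analogue of $\varepsilon_l$ in the variables $x_1,x_3,\dots,x_k$. In this chart the equation of the hypersurface is
\begin{equation}
\label{eq:chart}
y^{\mu_2}f=\sum_{j=0}^{\mu_2}\ \sum_{l=0}^{n-\mu_2}\binom{\mu_2}{j}a_{\mu_2+l-j}\,y^j\eta_l .
\end{equation}
The origin of the chart lies on $W$. Vanishing on $W$ means that $a_l=0$ for $\mu_2\le l\le n-\mu_1$. Nonvanishing on the two hyperplanes means that there are nonzero coefficients on both sides of this range. Let $\beta,\gamma\ge1$ be minimal with $a_{\mu_2-\beta}\ne0$ and $a_{\mu_2+\gamma}\ne0$. Give $y$ weight $\gamma$ and the other variables weight $\beta$. The part of \eqref{eq:chart} of lowest weight is then
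$$
c\,y^\beta+c'\eta_\gamma,\qquad cc'\ne0.
$$
This polynomial is reducible, since both $G$ and $H$ vanish at the origin of the chart. If $\gamma<n-\mu_2$, then $\eta_\gamma$ has a simple irreducible factor by Lemma~\ref{lem:homog}, as $k-1\ge2$, and Eisenstein's criterion gives a contradiction. Hence $a_l=0$ for $\mu_2\le l<n$. Inverting all coordinates replaces $a_l$ by $a_{n-l}$ and exchanges the roles of $x_1$ and $x_2$. So also $a_l=0$ for $0<l\le n-\mu_1$.

We have shown that $f=a_0+a_n\prod_ix_i^{\mu_i}$ with $a_0a_n\ne0$. With $\delta=\gcd(\mu_1,\dots,\mu_k)$, its irreducible factors have the form $\prod_ix_i^{\mu_i/\delta}-\zeta$. In the original coordinates they are scalar multiples of
$$
\prod_i(ax_i+b)^{\mu_i/\delta}-\zeta\prod_i(a'x_i+b')^{\mu_i/\delta}.
$$
This is a symmetric function of the zeros of $\prod_i(z-x_i)^{\mu_i/\delta}$, which is the unique monic $\delta$-th root of $\prod_i(z-x_i)^{\mu_i}$.
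\end{proof}

\section{Complementary pairs containing an algebra}
\label{sec:algebras}

In this section $\cA\subseteq\Mn$ is an arbitrary unital algebra and $\rad\cA$ is its Jacobson radical.

\subsection{The reflexive closure}
The \textbf{reflexive closure}
$$
\tA=\{X\in\Mn: Xv\in\cA v\text{ for all }v\in\CC^n\}
$$
is the algebra of matrices that preserve every $\cA$-invariant subspace, and $\cA$ is \textbf{reflexive} if $\cA=\tA$. Equivalently, $X\in\tA$ if and only if $w^TXv=0$ whenever $w^T\cA v=0$. This description by rank one annihilators is classical, see \cite{Azoff86}. A \textbf{subquotient} is an $\tA$-module isomorphic to $L/K$, where $K\subseteq L\subseteq\CC^n$ are invariant subspaces.

Let $S_\alpha$, $\alpha\in\Lambda$, be the non-isomorphic composition factors of the $\tA$-module $\CC^n$, and let $n_\alpha$ be their multiplicities. We write $X_\alpha$ for the matrix of $X\in\tA$ on $S_\alpha$. Thus the $X_\alpha$ are the diagonal blocks in a finest block triangular form of $\tA$.

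The $S_\alpha$ remain simple over $\cA$, but some of them may become isomorphic. Let $\Lambda=\Lambda_1\sqcup\dots\sqcup\Lambda_s$ be the resulting partition into \textbf{classes}, and put
$$
d_i=\dim S_\alpha\quad(\alpha\in\Lambda_i),\qquad m_i=\sum_{\alpha\in\Lambda_i}n_\alpha .
$$
Choose bases such that each $A\in\cA$ has the same matrix $A_i$ on all $S_\alpha$ with $\alpha\in\Lambda_i$. Then $\chi_X=\prod_\alpha\chi_{X_\alpha}^{n_\alpha}$ and $\chi_A=\prod_i\chi_{A_i}^{m_i}$. By Wedderburn's theorem the maps $X\mapsto(X_\alpha)_{\alpha}$ on $\tA$ and $A\mapsto(A_i)_{i}$ on $\cA$ are onto the corresponding products of full matrix algebras, with kernels $\rad\tA$ and $\rad\cA$.

\begin{definition}
A \textbf{transversal} is an element $\tau\in\Lambda_1\times\dots\times\Lambda_s$, and we put $X_\tau=(X_{\tau_1},\dots,X_{\tau_s})$. It is \textbf{split} if $M_\tau:=\bigoplus_iS_{\tau_i}^{\oplus d_i}$ is a subquotient. The set of split transversals is denoted by $T$.
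\end{definition}

\begin{lemma}
\label{lem:split}
\leavevmode
\begin{enumerate}[(a)]
\item If $\alpha,\beta$ lie in the same class and $S_\alpha\oplus S_\beta$ is a subquotient, then $\alpha=\beta$.
\item If $L/K\cong M_\tau$, then for any $D_i\in\mc M_{d_i}$ there are $v\in L$ and $w\in\CC^n$ with $w^TK=0$ and
\begin{equation}
\label{eq:functional}
w^TXv=\sum_{i=1}^s\Tr(D_iX_{\tau_i})\qquad\text{for all }X\in\tA.
\end{equation}
\item If \eqref{eq:functional} holds for some $v,w$ and invertible $D_1,\dots,D_s$, then $\tau$ is split.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The graph of an $\cA$-isomorphism $S_\alpha\to S_\beta$ is an $\cA$-submodule of the subquotient. It is therefore $\tA$-invariant, so the map is an $\tA$-isomorphism.

(b) Identify $M_\tau$ with $\bigoplus_i\mc M_{d_i}$, on which $X$ acts by left multiplication by $X_\tau$. Let $v$ lift $(I,\dots,I)$. Pull the functional $(Y_i)\mapsto\sum_i\Tr(D_iY_i)$ back to $L$, and let $w^T$ extend it to $\CC^n$.

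(c) If $Xv=0$, then $w^TYXv=0$ for all $Y\in\tA$, which gives $X_{\tau_i}D_i=0$ and so $X_\tau=0$. Hence $Xv\mapsto X_\tau$ is a well-defined homomorphism from $\tA v$ onto $M_\tau$.
\end{proof}

By (a), $T$ is nonempty if and only if the $\cA$-module $\cA/\rad\cA$ is isomorphic to a subquotient of $\CC^n$.

\subsection{The determinant on the reflexive closure}
Fix $B\in\act\cA$ and consider the polynomial
$$
F(X)=\det(X+B),\qquad X\in\tA .
$$
For $A\in\cA$, the value $F(A)=\langle A,B\rangle$ depends only on $\chi_A$. Hence $F(A)=\Phi(A_1,\dots,A_s)$ for a polynomial $\Phi$ on $\prod_i\mc M_{d_i}$. The restriction $f$ of $\Phi$ to diagonal matrices has the form \eqref{eq:f}, with $a_n=1$. It has $k=d_1+\dots+d_s$ variables, and each variable of the $i$-th block has multiplicity $m_i$. The next proposition recovers $F$ on all of $\tA$ from the factors of $\Phi$.

\begin{proposition}
\label{pr:det}
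There are transversals $\tau^j$ and irreducible polynomials $G_j$ on $\prod_i\mc M_{d_i}$ such that
$$
F(X)=\prod_jG_j(X_{\tau^j})\quad(X\in\tA),\qquad \Phi=\prod_jG_j .
$$
The value $G_j(Y)$ depends only on the characteristic polynomials of $Y_1,\dots,Y_s$. Each $G_j$ is of one of two kinds:
\begin{enumerate}[(1)]
\item $G_j(Y)$ is a scalar multiple of $\det(Y_i+\lambda I)$ for some $i$ and $\lambda$;
\item the restriction of $G_j$ to diagonal matrices is a nonempty product of nontrivial irreducible factors of $f$, and $\tau^j$ is split.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $F(X)=0$, and take $v\ne0$ with $(X+B)v=0$. The subquotient $\cA v/(\rad\cA)v$ is semisimple. By Lemma~\ref{lem:split}(a), there is a transversal $\tau$ such that all its simple summands are among the $S_{\tau_i}$. Choose $A\in\cA$ with $(A_i)_i=X_\tau$. Then $A$ and $X$ act in the same way on this subquotient, so $Xv=(A+N)v$ for some $N\in\rad\cA$. Consequently $\Phi(X_\tau)=F(A+N)=0$.

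Thus the nonzero polynomial $\prod_\tau\Phi(X_\tau)$ vanishes wherever $F$ does. Each map $X\mapsto X_\tau$ is a linear surjection, so every irreducible factor of $F$ has the form $G(X_\tau)$ with $G$ an irreducible factor of $\Phi$. This gives the first formula, and restriction to $\cA$ gives the second.

The group $\prod_i\mathrm{SL}_{d_i}$ acts by conjugation and fixes $\Phi$. It is connected and has no nontrivial characters, so it fixes each irreducible factor $G$. Hence $G(Y)$ is the value at the eigenvalues of the $Y_i$ of the restriction $g$ of $G$ to diagonal matrices. If $g$ has a trivial factor, then $G$ vanishes on a hypersurface $\det(Y_i+\lambda I)=0$, and so it is of the first kind.

Suppose that $g$ has no trivial factor and that $G(X_\tau)$ divides $F$. Let $Z\subseteq\tA$ be the irreducible hypersurface $G(X_\tau)=0$. The differential of its equation at $X$ has the form
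\begin{equation}
\label{eq:differential}
X'\longmapsto\sum_i\Tr\bigl(D_i(X)X'_{\tau_i}\bigr).
\end{equation}
If $X_\tau$ is diagonal, then so are the $D_i(X)$, and their diagonal entries are the partial derivatives of $g$. By Proposition~\ref{pr:factors}(b), an irreducible factor of $g$ is simple and involves all variables. At a general zero of that factor, all these derivatives are therefore nonzero. Hence the $D_i(X)$ are invertible on a nonempty Zariski open subset of $Z$.

Take $X$ in this subset and on no other component of $\{F=0\}$, and take $v\ne0$ with $(X+B)v=0$. The affine space $X+\{X'\in\tA:X'v=0\}$ lies in $\{F=0\}$ and passes through $X$, so it lies in $Z$. The functional \eqref{eq:differential} thus vanishes whenever $X'v=0$, which means that it equals $w^TX'v$ for some $w$. By Lemma~\ref{lem:split}(c), $\tau$ is split.
\end{proof}

\subsection{The double complement}
We call $\cA$ \textbf{exceptional} if $s=2$, $d_1=d_2=1$ and $m_1=m_2=n/2$.

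\begin{theorem}
\label{thm:main}
Let $\cA\subseteq\Mn$ be a unital algebra. Then $\act\cA=\mct\cA$ and $\biact\cA=\bimct\cA$. If $\cA$ is not exceptional, then $\biact\cA$ consists of the matrices $C\in\tA$ with
\begin{equation}
\label{eq:main}
\chi_C=\prod_{i=1}^s\chi_{C_{\tau_i}}^{\,m_i}\qquad\text{for every }\tau\in T.
\end{equation}
If $\cA$ is exceptional, then $\biact\cA$ consists of the matrices $C\in\tA$ that satisfy \eqref{eq:main} and for which $C_\tau$ is the same for all $\tau\in T$.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:addmult}.

\smallskip
\emph{Necessity.} Let $C\in\biact\cA$. If $w^T\cA v=0$, then $vw^T\in\act\cA$ by Lemma~\ref{lem:rankone}, and the same lemma gives $w^TCv=0$. Hence $C\in\tA$. For $\tau\in T$, choose $v,w$ as in \eqref{eq:functional} with $D_i=m_iI$. Then $w^TAv=\Tr A$ on $\cA$, so again $vw^T\in\act\cA$. It follows that $\sum_im_i\Tr(C_{\tau_i}^j)=\Tr(C^j)$ for all $j$, which is \eqref{eq:main}.

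\smallskip
\emph{Necessity of the extra condition.} Let $\cA$ be exceptional, and suppose that $C_\tau\ne C_\sigma$ for some $\tau,\sigma\in T$. By \eqref{eq:main}, $C_\tau=(a,b)$ and $C_\sigma=(b,a)$ with $a\ne b$, and every $C_\alpha$ is $a$ or $b$. Call $S_\alpha$ positive if $\alpha\in\Lambda_1$ and $C_\alpha=a$, or if $\alpha\in\Lambda_2$ and $C_\alpha=b$. Call it negative otherwise. If $S_\alpha\oplus S_\beta$ is a subquotient, then its two summands have the same sign. This follows from Lemma~\ref{lem:split}(a) when they are in the same class, and from \eqref{eq:main} when they are not.

Let $Q$ be a quotient of $\CC^n$ of least dimension that has both $M_\tau$ and $M_\sigma$ as subquotients. Fix the sign of one simple submodule of $Q$, and let $U_0\neq0$ be the largest submodule whose composition factors all have this sign. All simple submodules of $Q/U_0$ have the opposite sign. Every submodule $L$ of $Q$ is comparable with $U_0$, since otherwise
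$$
\frac{U_0+L}{U_0\cap L}\cong\frac{U_0}{U_0\cap L}\oplus\frac{U_0+L}{U_0}
$$
would contain a direct sum of two simple modules of opposite signs. If $K\subsetneq U_0\subsetneq L$, then both signs occur in $L/K$. So each of $M_\tau$ and $M_\sigma$ is a subquotient of $U_0$ or of $Q/U_0$. They do not both occur in $U_0$, having opposite signs, and they do not both occur in $Q/U_0$, by minimality. Let $U\subseteq\CC^n$ be the preimage of $U_0$. By symmetry we may assume that $M_\tau$ occurs in $U$ and $M_\sigma$ in $\CC^n/U$.

Put $\rho=(n-1)^{-1/2}$. Lemma~\ref{lem:split}(b) gives vectors with $v_1\in U$, $w_2^TU=0$ and
$$
w_1^TXv_1=\tfrac{1+\rho}2X_{\tau_1}+\tfrac{1-\rho}2X_{\tau_2},\qquad
w_2^TXv_2=\tfrac{1-\rho}2X_{\sigma_1}+\tfrac{1+\rho}2X_{\sigma_2}
$$
for $X\in\tA$. Let $B=v_1w_1^T+v_2w_2^T$. Since $w_2^TXv_1=0$, the eigenvalues of $XB$ are the two displayed numbers and $n-2$ zeros. In particular $\chi_B=z^{n-2}(z-1)^2$. For $A\in\cA$ we get
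$$
e_1(AB)=A_1+A_2=\frac{2e_1(A)}n,\qquad
e_2(AB)=\frac{(A_1+A_2)^2-\rho^2(A_1-A_2)^2}4=\frac{e_2(A)}{\binom n2},
$$
and $e_l(AB)=0$ for $l>2$. Thus $B\in\mct\cA$. But $e_1(CB)=a+b+\rho(a-b)$ differs from $2e_1(C)/n=a+b$, contrary to $C\in\bimct\cA$.

\smallskip
\emph{Sufficiency.} Let $C\in\tA$ satisfy the stated conditions and let $B\in\act\cA$. In Proposition~\ref{pr:det}, write $F=F_1F_2$, where
$$
F_1(X)=\prod_{l}\det(X_{\alpha_l}+\lambda_lI)
$$
collects the factors of the first kind, and $F_2$ collects the constants and the factors of the second kind. We mark the homogeneous part of top degree by a star. Then $F_1^*(X)=\prod_l\det X_{\alpha_l}$ and $F_1^*F_2^*=\det$. By Proposition~\ref{pr:factors}(a), either all $\lambda_l$ are equal, or all $\alpha_l$ lie in one class $\Lambda_i$ with $d_i=1$.

Suppose first that $T=\emptyset$. Then $F_2$ is constant. Also $k\ge2$, because for $k=1$ every transversal is split. Since $f$ involves all $k$ variables, all $\lambda_l$ have the same value $\lambda$. So $F(X)=F^*(X+\lambda I)=\det(X+\lambda I)$ on $\tA$. It follows that
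\begin{equation}
\label{eq:oneeig}
\chi_B(z)=(z-\lambda)^n,
\end{equation}
and that $\chi_{C+B}=\chi_{C+\lambda I}=\chi_C\boxplus\chi_B$.

Now suppose that $T\ne\emptyset$. For $\tau\in T$, choose $A^\tau\in\cA$ with blocks $C_\tau$. By \eqref{eq:main}, $\chi_{A^\tau}=\chi_C$. We claim that one of these matrices, call it $A$, satisfies
\begin{equation}
\label{eq:F2}
F_2(tC+zI)=F_2(tA+zI)\qquad\text{for all }t,z\in\CC .
\end{equation}
If there is no factor of the second kind, any $A^\tau$ will do. If there is exactly one, say $G_j$, take $A=A^{\tau^j}$. If there are several, then $k\ge2$, and it suffices to show that $G_j((tC+zI)_\tau)$ does not depend on $\tau\in T$ for any of them.
\begin{itemize}
\item For $k\ge3$ this follows from Proposition~\ref{pr:factors}(c) and \eqref{eq:main}.
\item For $k=2$ and $s=1$, equation \eqref{eq:main} determines $\chi_{C_{\tau_1}}$.
\item For $k=s=2$, the pair $C_\tau$ does not depend on $\tau$. This follows from \eqref{eq:main} if $m_1\ne m_2$, and it is assumed if $m_1=m_2$.
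\end{itemize}
This proves the claim.

From \eqref{eq:F2} we get $F_2^*(C+zI)=F_2^*(A+zI)$. Since $\det(C+zI)=\det(A+zI)$ is a nonzero polynomial in $z$, also
\begin{equation}
\label{eq:F1}
F_1^*(C+zI)=F_1^*(A+zI)\qquad\text{for all }z.
\end{equation}
If all $\lambda_l$ equal $\lambda$, then $F_1(X)=F_1^*(X+\lambda I)$. Otherwise the right side of \eqref{eq:F1} is a power of $A_i+z$, which forces $C_{\alpha_l}=A_i$ for every $l$. In both cases $F_1(C+zI)=F_1(A+zI)$. Together with \eqref{eq:F2} this gives $F(C+zI)=F(A+zI)$, and so
$$
\chi_{C+B}=\chi_{A+B}=\chi_A\boxplus\chi_B=\chi_C\boxplus\chi_B .
$$
Hence $C\in\biact\cA$.
\end{proof}

\begin{corollary}
\label{cor:dichotomy}
If $\cA/\rad\cA$ is isomorphic to a subquotient of the $\cA$-module $\CC^n$, then $\act\cA$ contains an idempotent of rank one. Otherwise every element of $\act\cA$ has a single eigenvalue, $\biact\cA=\tA$, and
$$
\act\cA=\mc S_n+\{B: AB\text{ is nilpotent for all }A\in\cA\}.
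$$
\end{corollary}

\begin{proof}
If $T\ne\emptyset$, the proof of necessity gave $vw^T\in\act\cA$ with $w^Tv=n$, and we rescale it. If $T=\emptyset$, then \eqref{eq:oneeig} holds for all $B\in\act\cA$, and the conditions of Theorem~\ref{thm:main} are vacuous. It remains to note that a nilpotent $B$ is in multiplicative FFP with $A$ exactly when $AB$ is nilpotent.
\end{proof}

For the semisimple algebra $\bigoplus_i\mc M_{d_i}\otimes I_{m_i}$, the first alternative holds if and only if $m_i\ge d_i$ for all $i$.

\subsection{The classification}

\begin{definition}
A set $E\subseteq\Lambda$ is \textbf{compatible} if
$$
\sum_{\alpha\in E}n_\alpha=\sum_{i:\,\tau_i\in E}m_i\qquad\text{for every }\tau\in T
$$
and, when $\cA$ is exceptional, the set $\{i:\tau_i\in E\}$ is the same for all $\tau\in T$.
\end{definition}

Every union of classes is compatible.

\begin{theorem}
\label{thm:class}
A unital algebra $\cA\subseteq\Mn$ belongs to an additive, or equivalently a multiplicative, complementary pair if and only if the following three conditions hold:
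\begin{enumerate}[(i)]
\item $\rad\tA\subseteq\cA$;
\item $|\Lambda_i|=1$ whenever $d_i\ge2$;
\item every compatible subset of $\Lambda$ is a union of classes.
\end{enumerate}
In particular, every reflexive algebra belongs to a complementary pair.
\end{theorem}

\begin{proof}
We have to decide when $\biact\cA=\cA$. By Theorem~\ref{thm:main}, $\rad\tA\subseteq\biact\cA$, so (i) is necessary. Suppose that (ii) fails for $\Lambda_i$, and pick $\alpha\in\Lambda_i$. A matrix $C\in\tA$ with $C_\alpha$ nonzero and nilpotent, and with all other blocks zero, lies in $\biact\cA$ but not in $\cA$. So (ii) is necessary.

Assume (i) and (ii). By (i), a matrix $C\in\tA$ lies in $\cA$ if and only if $\alpha\mapsto C_\alpha$ is constant on each class. By (ii), the blocks of size at least two cancel from \eqref{eq:main}, and their indices do not affect compatibility. Comparing multiplicities of roots, we see that $C\in\biact\cA$ if and only if all the sets
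$$
\{\alpha:\dim S_\alpha=1,\ C_\alpha=\lambda\},\qquad\lambda\in\CC,
$$
are compatible. Thus (iii) implies $\biact\cA=\cA$. Conversely, if $E$ is compatible, then so is $\Lambda\setminus E$. A matrix with $C_\alpha=I$ for $\alpha\in E$ and $C_\alpha=0$ otherwise then lies in $\biact\cA$, and it lies in $\cA$ only if $E$ is a union of classes.

The last assertion follows from $\cA\subseteq\biact\cA\subseteq\tA$.
\end{proof}

\begin{examples}
\label{ex:algebras}
\leavevmode
\begin{enumerate}[(1)]
\item Let $\cA=\mc S_n+\rad\cA$. Every transversal is split, and Theorem~\ref{thm:main} gives $\biact\cA=\mc S_n+\rad\tA$. So the non-reflexive algebra $\mc S_n+\rad\mc R_n$ belongs to a complementary pair, as was found in \cite{ALR23}. It is also the double complement of the algebra of polynomials in one $n\times n$ Jordan block, which therefore belongs to no pair when $n\ge3$.

\item Consider the two subalgebras of $\mc M_4$ formed by the matrices
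$$
\begin{bmatrix}a&*&*&*\\0&a&0&*\\0&0&b&*\\0&0&0&b\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}a&0&*&*\\0&b&*&*\\0&0&a&0\\0&0&0&b\end{bmatrix}.
$$
Their reflexive closures have the same zero patterns and arbitrary diagonals $(c_1,\dots,c_4)$. For the first algebra $T=\{(2,3)\}$, and \eqref{eq:main} says that $(c_1,c_4)$ is $(c_2,c_3)$ or $(c_3,c_2)$. Its double complement is a union of two algebras and is not a linear space.

For the second algebra $T=\{(1,2),(3,4)\}$, and it equals its double complement. The matrix $\mathrm{diag}(0,1,1,0)$ satisfies \eqref{eq:main}, so the extra condition in the exceptional case cannot be dropped.
\end{enumerate}
\end{examples}

\subsection{Algebras containing the diagonal matrices}
A \textbf{parabolic algebra} is the algebra $\mc P$ of all matrices preserving a given flag of subspaces. In a suitable basis it consists of all block upper triangular matrices with given block sizes, and $\rad\mc P$ consists of those with zero diagonal blocks. The case $\mc P=\Mn$ is included.

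\begin{corollary}
\label{cor:pattern}
Let $\cA$ be an algebra with $\mc D_n\subsetneq\cA\subseteq\Mn$. Then $\cA$ and
$$
\bigcup_{\mc P\supseteq\cA}(\mc S_n+\rad\mc P),
$$
where $\mc P$ runs over the parabolic algebras containing $\cA$, form a complementary pair for both convolutions. In particular, so do $\mc P$ and $\mc S_n+\rad\mc P$ for every parabolic algebra $\mc P$.
\end{corollary}

\begin{proof}
The algebra $\cA$ is spanned by matrix units $E_{ij}$, and testing on the standard basis vectors shows that it is reflexive. An identity $w^TAv=\Tr A$ on $\cA$ would give $w_iv_i=1$ for all $i$, and $w_iv_j=0$ for some $i\ne j$. So $T=\emptyset$ by Lemma~\ref{lem:split}(b), and the second alternative of Corollary~\ref{cor:dichotomy} holds.

If $B\in\rad\mc P$ and $\mc P\supseteq\cA$, then $\cA B$ consists of nilpotent matrices. Conversely, suppose that $\cA B$ consists of nilpotent matrices. Choose $M\in\cA B$ whose set of nonzero positions contains that of every other element. Since $DM$ is nilpotent for all $D\in\mc D_n$, all principal minors of $M$ vanish. The directed graph of $M$ is then acyclic, because a shortest cycle would give a nonzero principal minor. Hence every product of $n$ elements of $\cA B$ is zero. The $\cA$-invariant subspaces $U_j=\operatorname{span}(\cA B)^j\CC^n$ decrease to $0$ and satisfy $BU_j\subseteq U_{j+1}$. Their stabilizer $\mc P$ contains $\cA$, and $B\in\rad\mc P$.

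The last statement follows because a larger parabolic algebra has a smaller radical.
\end{proof}

We call $\{\mc P,\ \mc S_n+\rad\mc P\}$ a \textbf{parabolic pair}. The triangular and scalar pairs of \cite{ALR23} come from a complete flag and from the trivial flag.

\section{Complementary pairs of maximal dimension}
\label{sec:dim}

We now characterize the parabolic pairs among all complementary pairs. The result is an analogue of Gerstenhaber's theorem on spaces of nilpotent matrices \cite{Gerstenhaber58}, and the use of trace orthogonality follows the proof of that theorem in \cite{MOR91}. Orthogonal complements are taken in $\Mn$ with respect to $\Tr(XY)$. We need Jacobson's theorem \cite[Chapter~II]{Jacobson62} in this form: a linear space of nilpotent matrices that is closed under the Jordan product $XY+YX$ is strictly upper triangular in some basis.

\begin{lemma}
\label{lem:offdiag}
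Let $n\ge3$, let $P$ be an idempotent and let $Q=I-P$. If $B$ is in multiplicative FFP with both $P$ and $Q$, and $PBP=QBQ=0$, then $\Tr B^2=0$.
\end{lemma}

\begin{proof}
One of the idempotents, say $P$, has rank at least two, so $e_2(P)\ne0$. As $(PB)^2=0$, we have $e_2(PB)=0$, and hence $e_2(B)=0$. Since $\Tr B=0$, the claim follows.
\end{proof}

\begin{theorem}
\label{thm:dim}
Let $n\ge3$, and let $\mc V,\mc W\subseteq\Mn$ be nonempty algebraic sets with $\mc W\subseteq\act{\mc V}$ or $\mc W\subseteq\mct{\mc V}$. Then
$$
\dim\mc V+\dim\mc W\le n^2+1,
$$
with equality if and only if $\mc V$ and $\mc W$ form a parabolic pair.
\end{theorem}

\begin{proof}
Either kind of FFP implies $\tr(AB)=\tr A\,\tr B$, as one sees from $e_2(A+B)$ or from $e_1(AB)$. So the spans $\mc V_0,\mc W_0$ of the traceless parts of the elements of $\mc V,\mc W$ are orthogonal, and their dimensions add up to at most $n^2-1$. This proves the inequality. Parabolic pairs attain it, since $\rad\mc P=\mc P^\perp$.

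Suppose that equality holds. Then
$$
\mc V=\mc S_n\oplus\mc V_0=\mc W_0^\perp,\qquad \mc W=\mc S_n\oplus\mc W_0=\mc V_0^\perp .
$$
For $A\in\mc V_0$ and $B\in\mc W_0$ we have $\Tr(A^2B)=0$. In the additive case this follows from the coefficient of $t$ in $e_3(A+tB)=e_3(A)+t^3e_3(B)$. In the multiplicative case it follows from the coefficient of $t$ in $\binom n2e_2(A(B+tI))=e_2(A)e_2(B+tI)$. Thus $\mc V$, and likewise $\mc W$, is closed under squaring. Both spaces are then closed under Jordan products, under $(X,Y,Z)\mapsto XYZ+ZYX$, and under polynomials, hence under inversion. By Lemma~\ref{lem:addmult} they are in multiplicative FFP in both cases.

We claim that $\mc V_0$ or $\mc W_0$ consists of nilpotent matrices. If $\mc V_0$ does not, then $\mc V$ contains a spectral idempotent $P\ne0,I$. Let $Q=I-P$. The maps $X\mapsto PXP$ and $X\mapsto QXQ$ preserve $\mc V$ and are self-adjoint for the trace form, so they preserve $\mc W_0$. Each $B\in\mc W_0$ is therefore an orthogonal sum of the elements $B_1=PBP$, $B_2=QBQ$ and $B_3=B-B_1-B_2$ of $\mc W_0$. From $B_1^2\in\mc W$ we get $0=\tr(QB_1^2)=\tr Q\,\tr B_1^2$, so $\Tr B_1^2=0$. Similarly $\Tr B_2^2=0$, and $\Tr B_3^2=0$ by Lemma~\ref{lem:offdiag}. Hence $B^2\in\mc W_0$ for all $B\in\mc W_0$. All positive powers of $B$ then lie in $\mc W_0$ and have trace zero, which proves the claim.

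By symmetry, assume that $\mc W_0$ consists of nilpotent matrices. It is closed under squaring, so by Jacobson's theorem we may assume that it is strictly upper triangular. Then $\mc V=\mc W_0^\perp\supseteq\mc R_n$. For $X=(x_{ij})\in\mc V$ and $i>j$,
$$
x_{ij}E_{ij}+x_{ji}E_{ji}=E_{ii}XE_{jj}+E_{jj}XE_{ii}\in\mc V,
$$
and $E_{ji}\in\mc V$. So $\mc V$ is spanned by matrix units. As $E_{ij}E_{jl}+E_{jl}E_{ij}=E_{il}$ for $i\ne l$, it is an algebra. An algebra containing $\mc R_n$ is parabolic, and $\mc W_0=\mc V^\perp=\rad\mc V$.
\end{proof}

\begin{corollary}
\label{cor:linear}
Let $n\ge3$. If one member of a complementary pair is an algebra and the other is a linear space, then the pair is parabolic.
\end{corollary}

\begin{proof}
Let the members be $\cA$ and $\mc W$. Both contain $I$, and by Lemma~\ref{lem:addmult} the pair is both additive and multiplicative. It suffices to show that $\cA^\perp\subseteq\mc W$, because then $\dim\mc W\ge n^2-\dim\cA+1$ and Theorem~\ref{thm:dim} applies.

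If $T=\emptyset$, then $\cA=\tA$ by Corollary~\ref{cor:dichotomy}. So $\cA^\perp$ is spanned by the matrices $vw^T$ with $w^T\cA v=0$, and these lie in $\mc W$.

If $T\ne\emptyset$, take $R=vw^T\in\mc W$ with $w^TAv=\Tr A$ on $\cA$. Let $P\in\cA$ be an idempotent of rank $p$. Conjugation by $e^{tP}$ preserves $\cA$, and hence the linear space $\mc W$, so $PR-RP\in\mc W$. Lemma~\ref{lem:offdiag} gives
$$
0=\Tr\bigl((PR-RP)^2\bigr)=2p(p-n).
$$
So $0$ and $I$ are the only idempotents of $\cA$, and $\cA=\mc S_n+\mc N$ with $\mc N=\rad\cA$. If $Xv\in\mc Nv$ for all $v$, then $X\in\rad\tA$, and so $X\in\mc N$ by Theorem~\ref{thm:class}(i). Hence $\mc N^\perp$ is spanned by matrices of rank one. These lie in $\mc W$ by Lemma~\ref{lem:rankone}, and $\cA^\perp\subseteq\mc N^\perp$.
\end{proof}

Both characterizations fail for $n=2$. There $\mc D_2$ is paired with the three-dimensional space of matrices with constant diagonal.

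\section{The additive finite free rank}
\label{sec:rank}

For a set with $\mc V=\biact{\mc V}$, the \textbf{additive finite free rank} $\ark(\mc V)$ is the least size of a set $\mc G$ with $\biact{\mc G}=\mc V$. The bound $\sum_{l=1}^{n-1}l!\binom nl^2$ is proved in \cite[Proposition~3.6]{ALR23}. The remark following it suggests that the rank is $O(n^2)$, and perhaps that the ranks in a complementary pair add up to $n^2-1$. Both suggestions fail for large $n$.

\begin{theorem}
Let $n\ge4$ and $h=\lfloor n/2\rfloor$. Then
$$
\binom h{\lfloor h/2\rfloor}\le\max\bigl\{\ark(\mc V):\mc V=\biact{\mc V}\subseteq\Mn\bigr\}\le\binom{2n}n .
$$
\end{theorem}

\begin{proof}
For fixed $A$, the coefficients of $\chi_{A+B}-\chi_A\boxplus\chi_B$ are linear combinations of the $\binom{2n}n$ minors of $B$, the empty minor included. The span of these polynomials over all $A\in\mc V$ is therefore obtained from at most $\binom{2n}n$ matrices $A$. This proves the upper bound.

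For $c\in\CC^h$ let $N(c)=\sum_ic_iE_{2i-1,2i}$, and let $\cA$ be the algebra of all matrices $\lambda I+N(c)$. Testing on the standard basis shows that each element of $\tA$ is a diagonal matrix plus some $N(c)$. So $\rad\tA\subseteq\cA$, and $\cA=\biact\cA$ by Examples~\ref{ex:algebras}(1).

For a nonempty set $J=\{j_1<\dots<j_r\}\subseteq\{1,\dots,h\}$, put
$$
B_J=\sum_{l=1}^rE_{2j_l,\,2j_{l+1}-1},\qquad j_{r+1}:=j_1 .
$$
Both $B_J$ and $N(c)$ are nilpotent. The directed graph of their sum has only one possible cycle, so
$$
\chi_{N(c)+B_J}(z)=z^n-z^{n-2r}\prod_{j\in J}c_j .
$$
Hence $\lambda I+N(c)$ and $B_J$ are in additive FFP if and only if $J\not\subseteq\supp c$.

Let $q=\lfloor h/2\rfloor$ and $\mc V=\{\lambda I+N(c):|\supp c|\le q\}$. This set is the complement of $\act\cA\cup\{B_J:|J|=q+1\}$, so $\mc V=\biact{\mc V}$. If $\biact{\mc G}=\mc V$, then $\mc G\subseteq\mc V$ and $\act{\mc G}=\act{\mc V}$. For $|J|=q$ we have $B_J\notin\act{\mc V}$, so $\mc G$ contains a matrix $\lambda I+N(c)$ with $\supp c=J$. Therefore $|\mc G|\ge\binom hq$.
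\end{proof}

\end{document}
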